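# Thompson Sampling in the Prisoner's Dilemma: Collusion Ends Almost Surely but Expected Regret Is Nearly Linear

Claude

*Autonomous unpublished manuscript*

## Abstract

Bandit algorithms are used to set prices in markets where competitors run similar algorithms. Such learners can end up colluding without ever observing each other, and the repeated prisoner's dilemma is the standard model of this effect. Identical deterministic learners are known to collude in this game, and $\epsilon$-greedy learners with constant $\epsilon$ are known to compete. Thompson sampling belongs to neither class, and the existing convergence theorem for it does not cover the prisoner's dilemma. We prove that independent Thompson samplers converge almost surely to the competitive equilibrium in every prisoner's dilemma, for all prior means, exploration parameters and sub-Gaussian noise levels. The result extends to any number of players in linear social dilemmas. We also show that the convergence is extremely slow in distribution. Over $T$ rounds, each player's regret is $\Theta(\log T)$ almost surely, while its expected regret is $T^{1-o(1)}$. The proof rests on a one-way barrier: in the long run, the probability of a dominated action cannot rise through that action's historical frequency.

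## 1 Introduction

In a multi-armed bandit problem, a player repeatedly chooses an action and observes only the payoff of that action. Thompson sampling (TS) [11, 2] draws a plausible mean for each action from a posterior and plays the action with the largest draw. It needs no model of the market, which makes it a natural tool for dynamic pricing.

When several sellers use such algorithms, each learner's environment contains the other learners. If the sellers tend to try high prices in the same rounds, each concludes that high prices are profitable, even when undercutting is better in every single round. This is a form of algorithmic collusion [7, 10]. Its basic model is the prisoner's dilemma, where cooperating (the high price) is strictly dominated by defecting (the low price), but mutual cooperation pays more than mutual defection.

Whether TS can collude forever in this game has, to our knowledge, remained open. The players randomize independently within a round, but their probabilities can move together across rounds. TS estimates payoffs by plain averages, so this co-movement biases its estimates. Its exploration also vanishes, so a biased estimate may go uncorrected for a very long time.

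We settle the question with two results.

1. **Collusion ends almost surely (Theorem 1).** Every player's probability of cooperating tends to zero, and only finitely many rounds have two or more cooperators. Each player cooperates $\Theta(\log T)$ times, and we identify the constant. This holds in every prisoner's dilemma, symmetric or not, and in a class of games with any number of players. Convergence also holds for Beta–Bernoulli TS (Proposition 1).
2. **Collusion is nearly linear in expectation (Theorem 2).** In every prisoner's dilemma, with probability at least $\exp(-O((\log\log T)^2))$, the players cooperate in all but the first $O(\log T)$ of the first $T$ rounds.

So TS always returns to competition, but a simulation of any feasible length may contain runs that appear to have converged to collusion.

## 2 Related work

Calvano et al. [7] observed collusion between Q-learning agents in simulations. Banchio and Mantegazza [4] explained collusion of stateless Q-learners through a spontaneous coupling of their estimates. Hansen, Misra and Pai [10] showed that independent upper confidence bound learners can correlate their price experiments and reach supra-competitive prices.

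Douglas, Provost and Sundararajan [8] study bandit learners in the prisoner's dilemma. They show that symmetric deterministic learners always collude, and that persistently random learners whose policies converge never do. For learners that become greedy in the limit, they find that collusion sometimes occurs. TS is greedy in the limit, so this classification does not decide its behavior. They also identify covariance between the players' actions as the source of collusion.

The closest work is by Xiong, Chen and Gao [13]. They prove that two independent Gaussian Thompson samplers converge to a unique pure Nash equilibrium under a condition on the payoffs, and report that collusive outcomes can arise without it. Roughly, the condition requires the opponent's action to move a player's payoff by less than that player's own gap at equilibrium. In a prisoner's dilemma the opposite holds. Their theorem allows more than two actions, which ours does not.

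Adversarial bandit algorithms such as EXP3 [3] learn a dominant action because their regret guarantees hold against any opponent; see [6] for related results in price competition. TS has no such guarantee. Zimmert and Seldin [14] observe almost linear regret for TS when the gaps are fixed but the payoff level oscillates. Abe, Ariu and Wang [1] analyze a centralized form of TS in zero-sum games, which samples a whole payoff matrix. Fan and Glynn [9] study heavy regret tails for a single learner. Our control of martingale noise follows a standard idea from stochastic approximation [5], applied only on rounds where both actions have non-negligible probability.

**Notations:** We write $[L]=\{1,\dots,L\}$, and $\Phi$ for the standard normal distribution function. We omit the player index when it is clear. Along a fixed sample path, $o(1)$ denotes a term that vanishes as the earliest time index involved grows, uniformly in all later indices.

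## 3 Preliminaries

There are $L\ge 2$ players, each with actions $C$ (cooperate) and $D$ (defect). In round $t$, player $i$ chooses $a_t^i$, and we set $c_t^i=\mathbf 1\{a_t^i=C\}$. The player observes only

$$Y_t^i=f^i_{a_t^i}(c_t^{-i})+\xi_t^i ,$$

where $c_t^{-i}$ lists the other players' indicators and $|f^i_a|\le B$. Let $\mathcal F_t$ be the joint history before round $t$. Given $\mathcal F_t$ and the actions of round $t$, each $\xi_t^i$ is centered and $\sigma$-sub-Gaussian. The noise may be correlated across players, and it may be zero.

**Assumption 1.** There is $\delta>0$ such that for every player $i$:

1. $f_D^i(c)\ge f_C^i(c)+\delta$ for all $c$.
2. $f_C^i(c)=f_C^i(\mathbf 0)+\sum_{j\ne i}b_{ij}c^j$, with all $b_{ij}\ge0$.

A two-player prisoner's dilemma is defined by $f^i_D(1)>f^i_C(1)>f^i_D(0)>f^i_C(0)$, so it always satisfies Assumption 1. Other examples are prisoner's dilemmas on networks, linear public goods games, and two-price oligopolies with linear demand for substitutes in which the low price is dominant. We write

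$$b=\max\Big\{\delta,\ \max_i\sum_{j\ne i} b_{ij}\Big\},\qquad \Delta_i=f_D^i(\mathbf 0)-f_C^i(\mathbf 0).$$

Every player runs Algorithm 1 with its own parameters and independent random draws.

> **Algorithm 1: Gaussian Thompson sampling for player $i$**
>
> **Input:** prior means $\mu_C,\mu_D\in\mathbb R$ and exploration parameter $v_i>0$.
>
> Initialize $n_a=1$ and $m_a=\mu_a$ for $a\in\{C,D\}$. For $t=1,2,\dots$:
>
> 1. Draw $\theta_a\sim N(m_a,v_i^2/n_a)$ independently for the two actions.
> 2. Play the action $a$ with the larger draw and observe $Y_t$.
> 3. Set $m_a\leftarrow m_a+(Y_t-m_a)/(n_a+1)$ and $n_a\leftarrow n_a+1$.

Let $n_a(t)$ and $m_a(t)$ be the values at the start of round $t$, so that $n_C(t)+n_D(t)=t+1$. The conditional probability of cooperating is

$$p_t=\Phi(z_t/v_i),\qquad z_t=\sqrt{h_t}\,\big(m_C(t)-m_D(t)\big),\qquad h_t=\frac{n_C(t)\,n_D(t)}{n_C(t)+n_D(t)}. \tag{1}$$

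Note that $\frac12\min_a n_a(t)\le h_t\le\min_a n_a(t)$ and $0\le h_{t+1}-h_t\le1$.

Define $u_a(t)=\mathbb E[f_a^i(c_t^{-i})\mid\mathcal F_t]$. Because the players randomize independently, $u_a(t)$ is the mean of $Y_t$ given $\mathcal F_t$ and $a_t=a$. Assumption 1 gives $u_D(t)-u_C(t)\ge\delta$.

Let $N_i(T)=\sum_{t\le T}c_t^i$. The regret of player $i$ against its best fixed action is

$$R_i(T)=\sum_{t\le T}\big[f_D^i(c_t^{-i})-f^i_{a^i_t}(c_t^{-i})\big],\qquad\text{and}\qquad \delta N_i(T)\le R_i(T)\le 2B\,N_i(T). \tag{2}$$

## 4 A one-way barrier for a single Thompson sampler

We compare a player's current behavior with its own history. Define its historical share of cooperation, its *excess* cooperation, and its average payoff by

$$w_t=\frac{n_C(t)}{n_C(t)+n_D(t)},\qquad e_t=p_t-w_t,\qquad \bar m_t=w_t\,m_C(t)+(1-w_t)\,m_D(t).$$

When $e_t=0$, each action is sampled in proportion to its count. A common change in the two payoffs then moves both estimates at the same expected speed and cancels in their difference. What remains is the advantage of $D$, which pushes $p_t$ down regardless of what the other players do.

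### 4.1 Drift analysis

The expected change of $m_C-m_D$ in round $t$, multiplied by $h_t$, equals $g_t+o(1)$, where

$$g_t=p_t(1-w_t)\big(u_C(t)-m_C(t)\big)-(1-p_t)\,w_t\big(u_D(t)-m_D(t)\big). \tag{3}$$

Fix $\varepsilon>0$ and consider rounds with $p_t\in[\varepsilon,1-\varepsilon]$. On these rounds $z_t$ is bounded. Since $h_t\to\infty$ (Lemma 3 in the Appendix), both estimates equal $\bar m_t+o(1)$. Rearranging (3) gives

$$g_t=\underbrace{e_t\,\big(u_C(t)-\bar m_t\big)}_{\text{Quantity (A)}}-\underbrace{(1-p_t)\,w_t\,\big(u_D(t)-u_C(t)\big)}_{\text{Quantity (B)}}+o(1). \tag{4}$$

Quantity (A) is the effect of a changing environment, and it vanishes when $e_t=0$. Quantity (B) is the effect of dominance, and it is at least $\delta(1-p_t)w_t$.

The next lemma shows that noise eventually cannot move $p_t$ upward against a negative drift. It requires no lower bound on how fast the counts grow.

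**Lemma 1.** Almost surely, the following holds for every player and every $\varepsilon>0$. If $\varepsilon\le p_r\le1-\varepsilon$ and $g_r\le-\varepsilon$ for all $s\le r<t$, then

$$t\le(1+o(1))\,s,\qquad p_t\le p_s+o(1),\qquad e_t\le e_s+o(1).$$

Lemma 1 and (4) prevent $e_t$ from crossing zero upward while $w_t$ stays away from $0$ and $1$. Near these endpoints Quantity (B) degenerates, and we have to use the behavior of the other players.

## 5 Independent Thompson sampling with multiple players

Let $E_t=\max_j e_t^j$. Quantity (A) can sustain a rise in cooperation only if cooperating now pays more than the player's historical average. Under Assumption 1, this requires another player to be cooperating more than its own historical share. The next lemma makes this precise.

**Lemma 2.** Under Assumption 1, the following holds almost surely. Fix $0<\kappa<1$ and $0<\eta\le\kappa/8$. For all large $s$ and all $t>s$, if $e_s^i\le\eta$ and $e_t^i\ge\kappa$, then some round $r\in(s,t)$ satisfies

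$$E_r\ge\frac{\delta}{2b}\qquad\text{and}\qquad w_r^i\le\frac{8b\eta}{\delta\kappa}.$$

Thus a surge of cooperation must be triggered by another surge, and it can start only from a very small historical share. On a logarithmic time scale, a surge is short compared with the time needed to return to such a share. Finitely many players therefore cannot keep triggering each other.

### 5.1 Regret analysis

Once surges stop, each player's share converges to $0$ or $1$. A second use of Lemma 1 excludes the limit $1$, which gives our main theorem. All proofs are in the Appendix.

**Theorem 1.** Suppose Assumption 1 holds and every player runs Algorithm 1. Then, almost surely:

1. $p_t^i\to0$ for every player $i$.
2. $N_i(T)/\log T\to2v_i^2/\Delta_i^2$, and hence $R_i(T)=\Theta(\log T)$.
3. Only finitely many rounds have two or more cooperating players.

**Remark 1.** Independent randomization is necessary. Suppose two identical players share their random draws in a symmetric, noiseless prisoner's dilemma. By induction they always choose the same action. Each then faces an ordinary bandit problem in which $C$ is the better action, and $p_t\to1$.

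Convergence does not depend on the Gaussian form of the posterior.

**Proposition 1.** Suppose Assumption 1 holds and payoffs are Bernoulli with all means in $(0,1)$. Theorem 1(1) remains true if some or all players use TS with independent $\mathrm{Beta}(1,1)$ priors.

The expected regret behaves very differently from the almost sure regret.

**Theorem 2.** In the setting of Theorem 1, suppose also that $f_C^i(\mathbf 1)>f_D^i(\mathbf 0)$ for all $i$, as in every prisoner's dilemma. There is a constant $K$ such that, for all large $T$,

$$\mathbb P\big(\text{all players cooperate in every round of }[K\log T,\,T]\big)\ge e^{-K(\log\log T)^2}.$$

Consequently $\mathbb E[R_i(T)]=T^{1-o(1)}$, although $\mathbb E[R_i(T)]=o(T)$.

**Remark 2.** Let $\tau$ be the last round in which all players cooperate, with $\tau=0$ if there is none. Theorems 1 and 2 show that $\tau<\infty$ almost surely, while $\mathbb E[\tau^\beta]=\infty$ for every $\beta>0$. This is true even without payoff noise. A short burst of joint cooperation at time $n$ leaves every player with about $n$ poor observations of $D$, and TS then avoids $D$ for a time exponential in $n$.

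## 6 Conclusion

Independent Thompson samplers cannot collude forever in any prisoner's dilemma. They converge almost surely to competition with logarithmic regret, but collusive episodes are so heavy-tailed that the expected regret is $T^{1-o(1)}$.

Our proof uses two actions per player. For three or more players it also uses the linear form in Assumption 1. We do not settle whether convergence holds in pricing games with three or more prices.

## A Appendix

### A.1 Useful lemmas

Besides $L^2$ martingale convergence and Kronecker's lemma, we use two standard facts.

- **Ville's inequality.** A nonnegative supermartingale started at $1$ ever reaches $y$ with probability at most $1/y$.
- **Lévy's extension of the Borel–Cantelli lemmas [12].** Let $A_t\in\mathcal F_{t+1}$ and $S_T=\sum_{t\le T}\mathbb P(A_t\mid\mathcal F_t)$. Almost surely, if $S_\infty<\infty$ then finitely many $A_t$ occur, and if $S_\infty=\infty$ then $\sum_{t\le T}\mathbf 1_{A_t}/S_T\to1$.

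**Lemma 3.** Almost surely, every player satisfies the following.

(a) For both actions, $n_a(t)\to\infty$ and

$$m_a(t)-\frac1{n_a(t)}\sum_{s<t:\ a_s=a}u_a(s)\to0 .$$

In particular, $h_t\to\infty$ and $\limsup_t|m_a(t)|\le B$.

(b) The series $\sum_t(c_t-p_t)/(t+2)$ converges. Hence $w_t-\frac1t\sum_{s<t}p_s\to0$, and for $s<t$,

$$w_t-w_s=\sum_{r=s}^{t-1}\frac{e_r}{r+2}+o(1). \tag{5}$$

(c) The one-step increments of $z_t$, $p_t$ and $e_t$ tend to zero.

(d) Under Assumption 1, player $i$ has

$$u_C(t)-\bar m_t\le\sum_{j\ne i}b_{ij}e_t^j-\delta(1-w_t)+o(1).$$

*Proof.* (a) The martingale $\sum_s\mathbf 1\{a_s=a\}(Y_s-u_a(s))/n_a(s)$ is bounded in $L^2$, because $\sum_k k^{-2}<\infty$. If $a$ is played infinitely often, Kronecker's lemma gives the stated limit. Otherwise $m_a(t)$ is eventually constant. In both cases $m_a(t)$ is bounded.

If some count stayed bounded, then $h_t$ and $z_t$ would be bounded. Both actions would have probability bounded away from zero, and Lévy's lemma would give a contradiction.

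(b) The series is an $L^2$-bounded martingale. The two consequences follow from Kronecker's lemma and the identity $w_{t+1}-w_t=(c_t-w_t)/(t+2)$.

(c) If $a$ is played in round $t$, then

$$|z_{t+1}-z_t|\le\frac{|Y_t-m_a(t)|}{\sqrt{n_a(t)+1}}+\frac{|m_C(t)-m_D(t)|}{\sqrt{h_t}}.$$

By Borel–Cantelli, the noise at the $k$-th play of $a$ has magnitude at most $k^{1/4}$ for all large $k$. Both terms therefore vanish by (a). The claims for $p_t$ and $e_t$ follow because $\Phi$ is Lipschitz and $|w_{t+1}-w_t|\le1/t$.

(d) The average noise tends to zero, so Assumption 1 gives

$$\bar m_t\ge\frac1t\sum_{s<t}\big[f_C^i(c_s^{-i})+\delta(1-c_s^i)\big]-o(1)=f_C^i(\mathbf 0)+\sum_{j\ne i}b_{ij}w_t^j+\delta(1-w_t)-o(1).$$

Subtract this from $u_C(t)=f_C^i(\mathbf 0)+\sum_{j\ne i}b_{ij}p_t^j$. ∎

### A.2 Proof of Lemma 1

It suffices to treat one player and one rational $\varepsilon$. Let $V$ be the set of rounds $r$ with $p_r\in[\varepsilon,1-\varepsilon]$ and $|m_C(r)|,|m_D(r)|\le B+1$. The event $\{r\in V\}$ is $\mathcal F_r$-measurable. By Lemma 3(a), every sufficiently late interval $[s,t)$ as in the lemma lies in $V$. There is thus nothing to prove on paths where $V$ is finite.

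**Decomposition.** Let $x_r=m_C(r)-m_D(r)$ and

$$X_r=h_r(x_{r+1}-x_r)=\frac{c_r\,h_r}{n_C(r)+1}\big(Y_r-m_C(r)\big)-\frac{(1-c_r)\,h_r}{n_D(r)+1}\big(Y_r-m_D(r)\big).$$

We have $h_r/n_C(r)=1-w_r$ and $h_r/n_D(r)=w_r$, and both counts diverge. Hence $\mathbb E[X_r\mid\mathcal F_r]=g_r+o(1)$.

Set $\zeta_r=X_r-\mathbb E[X_r\mid\mathcal F_r]$. For $r\in V$ we have $|X_r|\le2B+1+|\xi_r|$. So on $\{r\in V\}$, the variable $\zeta_r$ is conditionally $\sigma_0$-sub-Gaussian, for a constant $\sigma_0>0$ depending only on $B$ and $\sigma$.

The definition of $z_r$ gives

$$z_{r+1}-z_r=\frac{X_r}{\sqrt{h_r}}+\Big(1-\sqrt{h_r/h_{r+1}}\Big)z_{r+1}.$$

For $r\in V$, the value $z_r$ is bounded, and so is $z_{r+1}$ by Lemma 3(c). The last term is then $O(1/h_r)$, and

$$z_{r+1}-z_r=\frac{g_r+\zeta_r+o(1)}{\sqrt{h_r}},\qquad r\in V. \tag{6}$$

**Noise.** Let $\tau_k$ be the $k$-th element of $V$. On $\{\tau_k<\infty\}$ define

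$$M_k=\sup_{t\ge\tau_k}\ \sum_{r\in V\cap[\tau_k,t)}\frac{\zeta_r-\varepsilon/2}{\sqrt{h_r}},\qquad \lambda=\frac{\varepsilon\sqrt{h_{\tau_k}}}{\sigma_0^2}.$$

Since $h_r$ is nondecreasing, $\lambda^2\sigma_0^2/(2h_r)\le\lambda\varepsilon/(2\sqrt{h_r})$ for $r\ge\tau_k$. The exponential of $\lambda$ times the sum above is therefore a supermartingale. Ville's inequality gives

$$\mathbb P\big(\tau_k<\infty,\ h_{\tau_k}\ge\sqrt k,\ M_k>k^{-1/8}\big)\le\exp\big(-\varepsilon k^{1/8}/\sigma_0^2\big),$$

which is summable in $k$.

In every round of $V$, each action has probability at least $\varepsilon$. By Lévy's lemma, $h_{\tau_k}\ge\varepsilon k/4$ for all large $k$ when $V$ is infinite. Borel–Cantelli now shows that $M_k\to0$ almost surely on this event.

**Conclusion.** Take an interval $[s,t)$ as in the lemma, with $s$ large. Then $s=\tau_k$ for some large $k$. Summing (6) gives

$$z_t-z_s\le M_k-\frac\varepsilon4\sum_{r=s}^{t-1}\frac1{\sqrt{h_r}}.$$

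In particular $z_t\le z_s+o(1)$, so $p_t\le p_s+o(1)$. The left side is bounded below and $h_r\le r$, so $\sqrt t-\sqrt s=O(1)$. This gives $t\le(1+o(1))s$ and $|w_t-w_s|\le(t-s)/s=o(1)$. The claim for $e_t$ follows. ∎

### A.3 Proof of Lemma 2

Replace $s$ by the last round before $t$ in which $e\le\eta$. Then $e_r>\eta$ on $(s,t]$. Since $w_t=p_t-e_t\le1-\kappa$, equation (5) gives

$$w_r\le w_t+o(1)\le1-3\kappa/4\qquad\text{for } r\in(s,t].$$

Let $t'\le t$ be the first round after $s$ with $e_{t'}\ge2\eta$. By Lemma 3(c), $e_{s+1}\le\eta+o(1)$, so $t'>s+1$. Every $r\in[s+1,t')$ satisfies

$$\eta<e_r<2\eta,\qquad p_r>\eta,\qquad 1-p_r\ge\kappa/2 .$$

Put $\varepsilon=\min\{\eta,\delta\eta/4\}$. If $g_r\le-\varepsilon$ on this whole interval, Lemma 1 would give $e_{t'}\le\eta+o(1)$, which is false for large $s$. Hence some $r$ in the interval has $g_r>-\delta\eta/4$.

At this round $E_r\ge e_r>0$. Equation (4) and Lemma 3(d) give

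$$g_r\le b\,e_rE_r-\delta\big[e_r(1-w_r)+(1-p_r)w_r\big]+o(1).$$

For large $s$ it follows that

$$\delta\big[e_r(1-w_r)+(1-p_r)w_r\big]\le b\,e_rE_r+\delta\eta/2 .$$

Divide by $e_r\in(\eta,2\eta)$ and write $Z=1-w_r+\kappa w_r/(4\eta)$. This gives $\delta Z\le bE_r+\delta/2$. Since $\kappa/(4\eta)\ge2$, we have $Z\ge1$, and therefore

$$\delta Z/2\le bE_r .$$

The first claim follows from $Z\ge1$. The second follows from $Z\ge\kappa w_r/(4\eta)$ and $E_r\le1$. ∎

### A.4 Proof of Theorem 1

**(1).** Fix a sample path on which Lemmas 1–3 hold.

**Step 1: $\liminf_t E_t\le0$.** Suppose instead that $E_t>\kappa$ for all large $t$, for some $\kappa\in(0,1)$. Set $H=3L/\kappa$ and $\rho=\exp(-H)$. Choose $\eta\le\kappa/8$ so small that $8b\eta/(\delta\kappa)<\rho$.

Consider the window $I=[s,s/\rho]$ for large $s$. It satisfies $\sum_{r\in I}1/(r+2)=H+o(1)$. In each of its rounds some player has excess above $\kappa$. By the pigeonhole principle, one player satisfies

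$$\sum_{r\in I:\ e_r>\kappa}\frac{e_r}{r+2}\ge\frac{\kappa H}{L}-o(1)=3-o(1). \tag{7}$$

For this player, let $t$ be the last round of $I$ with $e_t>\kappa$. Let $q$ be the last round of $[s,t]$ with $w_q<\rho$, or $q=s-1$ if there is none. We bound the contributions of $[s,q]$ and $(q,t]$ to (7).

If $q\ge s$, the player cooperates at most $n_C(q)\le\rho(q+1)\le s+1$ times in $[s,q]$. Using $e_r\le p_r$ and Lemma 3(b), the first contribution is at most

$$\sum_{r=s}^q\frac{p_r}{r+2}=\sum_{r=s}^q\frac{c_r}{r+2}+o(1)\le1+o(1).$$

Every $r\in(q,t]$ has $e_r>\eta$. Otherwise Lemma 2 would give a round in $(r,t)$ with $w<\rho$, contrary to the choice of $q$. All these excesses are positive, so by (5) the second contribution is at most $w_{t+1}-w_{q+1}+o(1)\le1+o(1)$.

The total is at most $2+o(1)$, which contradicts (7).

**Step 2: $\limsup_t E_t\le0$.** Fix $0<\kappa<\delta/(2b)$. By Step 1, there are arbitrarily large $s$ with $E_s\le\kappa/8$. Take one large enough for Lemma 2 with $\eta=\kappa/8$.

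Suppose there is a first round $t>s$ with $E_t\ge\kappa$. Apply Lemma 2 to a player attaining $E_t$. It gives $r\in(s,t)$ with $E_r\ge\delta/(2b)>\kappa$, a contradiction. Thus $E_t<\kappa$ for all $t\ge s$, and $\kappa$ was arbitrary.

**Step 3: each player has $w_t\to1$ or $p_t\to0$.** Fix a player and $\rho\in(0,1/4)$. Put

$$\eta=\min\Big\{\frac\rho2,\ \frac{\delta\rho^2}{4(2B+1)}\Big\}.$$

Consider a large round $r$ with $w_r\in[\rho,1-\rho]$ and $e_r\ge-\eta$. Step 2 gives $|e_r|\le\eta$, so $p_r\in[\rho/2,1-\rho/2]$. By (4),

$$g_r\le(2B+1)\eta-\delta\rho^2/2+o(1)\le-\delta\rho^2/8. \tag{8}$$

Now suppose $w_r\in[\rho,1-\rho]$ throughout $[s,t)$, with $s$ large. Take any $r\in[s,t)$ with $e_r>-\eta/2$. Let $q$ be the smallest round in $[s,r]$ such that $e\ge-\eta$ throughout $[q,r]$. By (8) and Lemma 1,

$$e_r\le e_q+o(1)\qquad\text{and}\qquad r\le(1+o(1))\,q .$$

If $q>s$, then $e_{q-1}<-\eta$, so Lemma 3(c) gives $e_r\le-\eta+o(1)$. This contradicts the choice of $r$. Hence $q=s$ and $r\le(1+o(1))s$.

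So $e_r\le-\eta/2$ on $[s,t)$, except in its first $o(s)$ rounds. Equation (5) yields

$$w_t\le w_s-\frac\eta2\log\frac ts+o(1). \tag{9}$$

Suppose $\liminf_t w_t<1$, and take any $\rho$ small enough that $\liminf_t w_t<1-2\rho$. Start from a large round with $w<1-2\rho$. If $w\ge\rho$ there, (9) forces $w$ to leave $[\rho,1-\rho]$ in finite time, and through the lower end. Each later visit to this interval starts at $\rho+o(1)$, and by (9) it stays below $\rho+o(1)$.

Thus $\limsup_t w_t\le\rho$. Letting $\rho\to0$ gives $w_t\to0$, and Step 2 then gives $p_t\to0$.

**Step 4: no player has $w_t\to1$.** Let $J$ be the set of players with $w_t\to1$, and suppose it is nonempty. Let $c^*$ be the indicator vector of $J$, and define

$$Q_t=\max_{i\in J}(1-p_t^i),\qquad F_i=f_C^i\big((c^*)^{-i}\big).$$

Players outside $J$ have $p_t\to0$ by Step 3. By Lemma 3(b), the time average of $Q_t$ tends to zero. Lemma 3(a) then gives $m_C^i(t)\to F_i$ for $i\in J$.

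Set $\gamma=\min\{1/2,\ \delta/(8BL)\}$. When $Q_t\le\gamma$, the action profile differs from $c^*$ with probability at most $L\gamma+o(1)$. So for large $t$,

$$Q_t\le\gamma\quad\Longrightarrow\quad u_D^i(t)\ge F_i+\delta/2\ \text{ for all } i\in J. \tag{10}$$

We claim that $Q_t<\gamma$ for all large $t$. Suppose not. Since $Q_t\le\gamma/4$ infinitely often, there are arbitrarily late rounds $s<t$ with $Q_s\ge\gamma$, $Q_t\le\gamma/4$, and $Q_r<\gamma$ on $(s,t]$.

Choose $i\in J$ with $1-p_s^i\ge\gamma$. Let $t'\le t$ be the first round after $s$ with $1-p^i_{t'}\le\gamma/4$. On $[s+1,t')$ we have $1-p_r^i\in(\gamma/4,\gamma)$. Hence $z_r^i$ is bounded there, and $m_D^i(r)=m_C^i(r)+o(1)=F_i+o(1)$. Using $w_r^i\to1$ and (10) in (3), we get

$$g_r^i\le-\gamma\delta/8+o(1).$$

Lemma 1 and Lemma 3(c) now give $p^i_{t'}\le p^i_s+o(1)\le1-\gamma+o(1)$. This contradicts $p^i_{t'}\ge1-\gamma/4$ and proves the claim.

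The conclusion of (10) therefore holds for all large $t$. By Lemma 3(a), $\liminf_t m_D^i(t)\ge F_i+\delta/2$ for $i\in J$. Then $z_t^i\to-\infty$ and $p_t^i\to0$, which contradicts $w_t^i\to1$. So $J$ is empty, and (1) follows from Step 3.

**(2).** By (1), $u_a(t)\to f_a^i(\mathbf 0)$ for both actions. Lemma 3 gives $m_D(t)-m_C(t)\to\Delta_i$ and $h_t/n_C(t)\to1$. Since $-\log\Phi(-y)\sim y^2/2$ as $y\to\infty$,

$$-\log p_t=(\alpha_i+o(1))\,n_C(t),\qquad \alpha_i=\frac{\Delta_i^2}{2v_i^2}. \tag{11}$$

Fix a rational $\varepsilon\in(0,1)$. By Borel–Cantelli, only finitely many rounds have both $c_t=1$ and $p_t\le t^{-1-\varepsilon}$. So every late cooperation occurs in a round with $(\alpha_i+o(1))n_C(t)\le(1+\varepsilon)\log t$. This gives $\limsup_T N_i(T)/\log T\le(1+\varepsilon)/\alpha_i$.

For the lower bound, suppose $N_i(T)\le(1-\varepsilon)(\log T)/\alpha_i$ for arbitrarily large $T$. For such $T$, (11) gives $p_t\ge T^{-1+\varepsilon/2}$ on $[T/2,T]$. Thus $\sum_{t\le T}p_t\ge T^{\varepsilon/2}/2$. This contradicts Lévy's lemma, which gives $N_i(T)/\sum_{t\le T}p_t\to1$.

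Letting $\varepsilon\to0$ proves the limit. The regret bound follows from equation (2).

**(3).** Part (2) and (11) give $p_t^i=t^{-1+o(1)}$. Hence $\sum_t p_t^ip_t^j<\infty$ for $i\ne j$, and Lévy's lemma completes the proof. ∎

### A.5 Proof of Theorem 2

Set

$$\gamma=\frac14\min_i\big(f_C^i(\mathbf 1)-f_D^i(\mathbf 0)\big),\qquad \alpha=\frac{\gamma^2}{8\max_iv_i^2},\qquad n=\Big\lceil\frac2\alpha\log T\Big\rceil .$$

The constants $K_1,K_2,K_3$ below do not depend on $T$, and we take $T$ large throughout.

**A typical state at round $n$.** By Theorem 1 and Lemma 3(a), there is $K_1$ such that, with probability at least $1/2$, every player satisfies

$$\frac{\log n}{K_1}\le n_C(n)\le K_1\log n,\qquad |m_C(n)|\le B+1,\qquad m_D(n)\le f_D^i(\mathbf 0)+\gamma .$$

Fix such a history. In particular, $n_D(n)\ge n/2$.

**Forced cooperation.** Let $\mathbb Q$ be the law of the continuation in which every player is made to play $C$, with the same conditional noise laws. By the chain rule,

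$$\mathbb P\big(\text{all cooperate in rounds } n,\dots,T\mid\mathcal F_n\big)=\mathbb E_{\mathbb Q}\Big[\prod_{t=n}^T\prod_{i=1}^Lp_t^i\Big]. \tag{12}$$

Apply Ville's inequality to $\exp\big(-\frac{2\gamma}{\sigma^2}\sum_t(\xi^i_t+\gamma)\big)$. With $\mathbb Q$-probability at least $1-Ln^{-2\gamma/\sigma^2}\ge1/2$,

$$\sum_{t=n}^{n+j-1}\xi_t^i\ge-\gamma j-\log n\qquad\text{for all } i \text{ and all } j\ge0 .$$

We work on this event. Under $\mathbb Q$, the values $n_D$ and $m_D$ do not change, and each new payoff has mean $f_C^i(\mathbf 1)$. With $K_2=K_1(2B+1)+1$, this gives

$$m_C(n+j)-m_D(n+j)\ge2\gamma-\frac{K_2\log n}{n_C(n)+j}. \tag{13}$$

**The initial burst.** Let $k=\lceil K_2(\log n)/\gamma\rceil$. From (13), $h\le n_C$ and $n_C(n)\ge(\log n)/K_1$, we get $z_{n+j}\ge-K_2\sqrt{K_1\log n}$. Hence $p_{n+j}\ge n^{-K_3}$ for all $j$. The rounds with $j<k$ contribute at least $n^{-K_3Lk}$ to the product in (12).

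**The remaining rounds.** For $j\ge k$, the right side of (13) is at least $\gamma$, and $h_{n+j}\ge\min\{j,n\}/4$. The Gaussian tail bound gives

$$1-p_{n+j}\le \exp(-\alpha j)+\exp(-\alpha n).$$

The sum of these terms over all players and all $k\le j\le T$ is at most

$$L\Big(\frac{\exp(-\alpha k)}{1-\exp(-\alpha)}+\frac1T\Big)\le\frac12 .$$

So these rounds contribute at least $1/2$ to the product.

Combining the bounds, all players cooperate throughout $[n,T]$ with probability at least

$$\tfrac18\,n^{-K_3Lk}=\exp\big(-O((\log\log T)^2)\big).$$

On this event $R_i(T)\ge\delta(T-n)$, so $\mathbb E[R_i(T)]\ge T^{1-o(1)}$. Theorem 1 and bounded convergence give $\mathbb E[R_i(T)]=o(T)$. ∎

### A.6 Proof of Proposition 1

For a Beta learner, initialize $n_a=2$ and $m_a=1/2$. The updates are those of Algorithm 1, and the draws are $\theta_a\sim\mathrm{Beta}(n_am_a,\ n_a(1-m_a))$. The step size of $w_t$ becomes $1/(t+4)$. This differs from $1/(t+2)$ by a summable amount, so (5) is unchanged. We check the places where the Gaussian form was used.

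**Divergence of the counts.** The martingale argument of Lemma 3(a) shows that the estimate of an action played infinitely often eventually stays in a compact subset of $(0,1)$. Suppose the other action were played only finitely often. Its posterior would eventually be a fixed distribution with full support on $(0,1)$. It would then be selected with probability bounded away from zero, contradicting Lévy's lemma. So Lemma 3(a) holds, and all estimates eventually lie in a compact subset of $(0,1)$.

**The probability of cooperating.** We claim that almost surely

$$p_t=\Phi\Big(\frac{z_t}{\sqrt{\bar m_t(1-\bar m_t)}}\Big)+o(1). \tag{14}$$

Let $G_a=\sqrt{n_a}\,(\theta_a-m_a)$. Then

$$p_t=\mathbb P\big(z_t+\sqrt{1-w_t}\,G_C-\sqrt{w_t}\,G_D>0\ \big|\ \mathcal F_t\big).$$

From any subsequence, extract one along which $w_t$, $m_C(t)$ and $m_D(t)$ converge, and $z_t$ converges in $[-\infty,\infty]$. By the normal limit of the Beta distribution, $G_C$ and $G_D$ converge in law to independent centered normals. Their variances are the limits of $m_a(1-m_a)$.

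If the limit of $z_t$ is finite, then $m_C$, $m_D$ and $\bar m$ have the same limit, and (14) holds along the subsequence. If it is infinite, both sides of (14) tend to $0$ or both tend to $1$. This proves the claim.

**The remaining steps.** The proofs of Lemmas 1–3 and Theorem 1(1) otherwise use equation (1) only through four properties:

- $z_t$ is bounded on rounds with $p_t\in[\varepsilon,1-\varepsilon]$.
- The increments of $p_t$ vanish.
- $z_t\to-\infty$ implies $p_t\to0$.
- If $z_t\le z_s+o(1)$ and $s\le t\le(1+o(1))s$, then $p_t\le p_s+o(1)$.

All four follow from (14), the vanishing increments of $z_t$, and the bound $|\bar m_t-\bar m_s|\le(t-s)/s$. The rest of the proof is unchanged. ∎
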